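\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\G}{\mathsf G}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\GOE}{\mathrm{GOE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
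\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Singular value gaps and the symmetric part]{Singular Value Gaps and the Symmetric Part under Dyson Brownian Motion for Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H(t)$ be a real $M\times N$ matrix Brownian motion, with $N\le M=O(N)$, started from a bounded nonnegative diagonal matrix whose spectrum is regular near a positive energy. Let $S(t)$ be the symmetric part of its top square block. Near this energy, the singular values of $H(t)$ and the eigenvalues of $S(t)$ have the same short-range dynamics. We ask how long the two spectra stay together. For polynomially small times that lie polynomially inside the range of regular scales, we prove that, given $S$ up to time $t$, a fixed number of consecutive bulk gaps of the singular values have asymptotically the same law as the corresponding gaps of $S(t+\kappa t^2)$, for an explicit $\kappa$. In this range of times, the two families of gaps agree to leading order if $t\le N^{-1/2-\delta}$, and they are asymptotically independent if $t\ge N^{-1/2+\delta}$. We also show that the noise complementary to $S$ produces GOE gap statistics by itself, from regular initial data, when $N^{-1/2+\delta}\le t\le N^{-\delta}$. The exponent $1/2$ is optimal.
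\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Dyson \cite{D} showed that the eigenvalues of a real symmetric matrix Brownian motion, the \emph{Wigner flow}, solve
\begin{align}\label{eq:wigner}
\dd\mu_a \ = \ \frac{\dd B_a}{\sqrt N}+\frac1{2N}\sum_{b\ne a}\frac{\dd t}{\mu_a-\mu_b}.
\end{align}
The fast relaxation of this system is a basic tool in proofs of bulk universality. For regular initial data, the gaps follow the GOE law once $t$ is slightly larger than $N^{-1}$; see \cite{ES,LSY,LY}.

For covariance matrices one starts instead from an $M\times N$ matrix Brownian motion $H(t)$. Its singular values solve (see \cite{Br,Y})
\begin{align}\label{eq:singular}
\dd s_a \ = \ \frac{\dd \widetilde B_a}{\sqrt N}+\frac1{2N}\sum_{b\ne a}\frac{\dd t}{s_a-s_b}+\frac1{2N}\bigg(\sum_{b\ne a}\frac1{s_a+s_b}+\frac{M-N}{s_a}\bigg)\dd t .
\end{align}
The last term is the repulsion from the negative and the zero eigenvalues of the linearization $X=\left(\begin{smallmatrix}0&H\\H^{\ast}&0\end{smallmatrix}\right)$. It is smooth away from the origin. K.~Yang \cite{Y} observed that a short-range cutoff removes this term. He approached gap universality for $X(t)$ by coupling \eqref{eq:singular} to a Wigner flow driven by the same Brownian motions.

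That Wigner flow is an auxiliary process, built from the equations. However, the matrix $H(t)$ already contains one. Take $H(0)$ diagonal and nonnegative, as in \cite{Y}, and let $S(t)$ be the symmetric part of the top $N\times N$ block of $H(t)$. The eigenvalues of $S(t)$ solve \eqref{eq:wigner} exactly, with the same initial data and the same normalization as \eqref{eq:singular}. This suggests the following question.

\begin{quote}
\emph{Is the Wigner flow that approximates the singular values the symmetric part of the matrix itself? If so, for how long, and what happens afterwards?}
\end{quote}

The Fan--Hoffman inequality \cite{FH} gives $\mu_a\le s_a$, and second-order perturbation theory gives $s_a-\mu_a=O(t)$ away from the origin. These bounds compare the gaps only for $t\ll N^{-1}$, before either flow has relaxed. One might expect nothing more, since $H(t)$ and $S(t)$ differ by at least half of the noise.

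The contribution of this paper is to show that the relevant time is $N^{-1/2}$, and to identify the joint law of the gaps. Assume that $M=O(N)$, that $H(0)$ is bounded and regular near a positive energy, and that $t$ is polynomially small and lies inside the range of regular scales. Theorem \ref{thm:main} states that, conditionally on the symmetric part, the singular value gaps at time $t$ are asymptotically distributed as the gaps of the Wigner flow at the later time $t+\kappa t^2$. Here $-\kappa$ is the slope of the last drift term in \eqref{eq:singular}. There are three regimes.
\begin{itemize}
\item For $t\le N^{-1/2-\delta}$, the gaps of $H(t)$ and $S(t)$ agree up to $N^{-1-c}$, although each family may have relaxed long before.
\item For $t=\theta N^{-1/2}$, their joint law is the two-time law of the Wigner flow at lag $\kappa\theta^2/N$.
\item For $t\ge N^{-1/2+\delta}$, they are asymptotically independent, even given the whole path of $S$.
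\end{itemize}
The last regime rests on a universality theorem for degenerate noise (Theorem \ref{thm:long}). When $M=N$, it concerns the singular values of a deterministic symmetric matrix plus a small \emph{antisymmetric} Gaussian matrix.

We know of no earlier result on the joint local law of the singular values of a matrix and the eigenvalues of its symmetric part in this perturbative setting. The closest works concern other pairs of spectra. Independence of the small singular values of a non-Hermitian matrix at different shifts was proved in \cite{CES1} and developed in \cite{BCH}. Quenched universality for deformed Wigner matrices was proved in \cite{CES2}. Kolupaiev \cite{K} showed that two Wigner-type matrices with entrywise correlation at most $1-\alpha$ have independent local statistics for $\alpha\ge N^{-1+\e}$, and that this exponent is optimal. His proof extracts independent GOE components from the two matrices. The covariance of our noise is degenerate, so it has no such component. Che and Landon \cite{CL} proved bulk universality for sums of Haar-rotated matrices, which also lack a Gaussian component; see \cite{CLo} for least singular values. Small Wishart perturbations of diagonal matrices are studied in the physics literature in \cite{DCSTV}.

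Our proof eliminates the negative and zero eigenvalues of $X$ by an exact Schur complement, in the spirit of \cite{SW}. This leaves $S$ plus a Wishart-like matrix of norm $O(t)$. We cut this matrix off to a narrow spectral window, where its fluctuations can be coupled to a GOE matrix. For $t\gg N^{-1/2}$ we first prove a local law, and then apply the cutoff to a short final increment of the antisymmetric noise. Restricting a Brownian increment to a narrow window and comparing it there with the GOE is a device also used, for the Anderson model, in \cite[Section 9]{YY}. The GOE approximation of Wishart matrices is well known \cite{BDER}; we obtain the version that we need by a martingale embedding, as in \cite{EMZ}. The local law uses the $2\times2$ Schur complement scheme of \cite[Section 3]{Y}. Our only input on Dyson Brownian motion is the work of Landon and Yau \cite{LY}, and no theorem of \cite{Y} is used.

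\subsection{Notation}
We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a,b>0$ and $a\lesssim b\lesssim a$. Constants depend only on those in the hypotheses, and $N$ is always large. An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-C})$ for every $C$.

The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$. We write $F_{J,J'}$ for a submatrix, and $F_J=F_{J,J}$. Eigenvalues $\lambda_a(F)$ and singular values $s_a$ are listed in increasing order. If $J$ is an interval of integers, the eigenvalues of $F_J$ are labeled by $J$. We put $m_F(z)=N^{-1}\Tr(F-z)^{-1}$. The letter $W$ denotes an $N\times N$ GOE matrix with $\E W_{ab}^2=(1+\delta_{ab})/N$.

Fix $p\ge1$. For an increasing sequence $\lambda$ and a distinguished index $i$, let
\[
\gap\lambda \ = \ N(\lambda_{i+1}-\lambda_i,\ \dots,\ \lambda_{i+p}-\lambda_i).
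\]
For $\Phi\in C_c^\infty(\R^p)$, let $\langle\Phi\rangle_{\GOE}=\E\,\Phi(\pi^{-1}\gap\lambda(W))$, computed at the index $\lfloor N/2\rfloor$.

\section{Matrix dynamics and the symmetric part}

Let $N\le M\lesssim N$, and let $V=\diag(V_1\le\dots\le V_N)$. Let $\mathbf B(t)$ be an $M\times N$ matrix of independent standard real Brownian motions, and define
\[
H(t) \ = \ \begin{pmatrix}V\\0\end{pmatrix}+\frac{\mathbf B(t)}{\sqrt N} \ = \ \begin{pmatrix}S(t)+A(t)\\ \sqrt2\,Z(t)\end{pmatrix},\qquad S^\ast=S,\quad A^\ast=-A .
\]
The processes $S,A,Z$ are independent, and $S(t)$ has the law of $V+\sqrt{t/2}\,W$. The entries of $Z(t)$ and the off-diagonal entries of $A(t)$ have variance $t/(2N)$. Let $s(t)$ be the singular values of $H(t)$, let $\mu(t)$ be the eigenvalues of $S(t)$, and let $\mathcal F_t$ be the $\sigma$-field generated by $S$ up to time $t$.

Any initial matrix can be brought to this form, with $V\ge0$, by a singular value decomposition. In invariant terms, $S(t)$ is the symmetric part of $U^\ast H(t)$, where $U$ is the polar factor of $H(0)$.

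\subsection{Free convolution law}
Fix $\delta>0$. We use the regularity condition of \cite{LY,Y}.

\begin{definition}
Let $N^{-1}\le g\le G\le N^{-\delta}$. The matrix $V$ is \emph{$(g,G)$-regular at $E_0$} if $\|V\|\lesssim1$ and $\im m_V(y+\ii\eta)\asymp1$ for $|y-E_0|\le G$ and $g\le\eta\le10$.
\end{definition}

The free convolution at time $u$ has Stieltjes transform $m_u$ and density $\varrho_u$, where $m_u(z)=m_V(z+um_u(z))$. Its classical locations are defined by $\int_{-\infty}^{\gamma_{a,u}}\varrho_u=a/N$. Weyl's inequality for the sum of $V$ and a free semicircular element gives
\begin{align}\label{eq:weyl}
V_a-2\sqrt u \ \le \ \gamma_{a,u} \ \le \ V_{a+1}+2\sqrt u .
\end{align}
The next proposition collects Lemmas 3.2 and 7.2 and Theorems 2.5, 3.3, 3.5 and 4.2 of \cite{LY}. Some of these are stated there for the Ornstein--Uhlenbeck flow, which differs from ours by a dilation.

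\begin{prop}[Landon--Yau]\label{prop:LY}
Let $V$ be $(g,G)$-regular at $E_0$, and let $N^\delta g\le u\le N^{-\delta}G$. Fix $\theta<1$ and $\e>0$. Let $z=y+\ii\eta$, with $|y-E_0|\le\theta G$ and $0\le\eta\le10$.
\begin{enumerate}
\item We have $\im m_u(z)\asymp1$, $|m_u(z)|\lesssim\log N$ and $|\varrho_u'(y)|\lesssim1/u$.
\item With overwhelming probability, $|m_{V+\sqrt uW}(z)-m_u(z)|\le N^\e/(N\eta)$ for all such $z$ with $\eta\ge N^{-1+\e}$, and $|\lambda_a(V+\sqrt uW)-\gamma_{a,u}|\le N^{-1+\e}$ whenever $|\gamma_{a,u}-E_0|\le\theta G$.
\item If $|\gamma_{i,u}-E_0|<G/2$ and $\Phi\in C_c^\infty(\R^p)$, then $\E\,\Phi\big(\varrho_u(\gamma_{i,u})\gap\lambda(V+\sqrt uW)\big)-\langle\Phi\rangle_{\GOE}\to0$.
\end{enumerate}
\end{prop}

\subsection{Main results: the singular values and the Wigner flow}
Define
\begin{align}\label{eq:kappa}
\kappa(V,E) \ = \ \frac1{2N}\bigg(\sum_{j=1}^N\frac1{(E+V_j)^2}+\frac{M-N}{E^2}\bigg).
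\end{align}

\begin{theorem}\label{thm:main}
Let $V\ge0$ be $(g,G)$-regular at an energy $E_0\asymp1$, and let $N^\delta g\le t\le N^{-\delta}G$. Let $i$ be an index such that $\gamma:=\gamma_{i,t/2}$ satisfies $|\gamma-E_0|<G/2$. Put $\varrho=\varrho_{t/2}(\gamma)$ and $\kappa=\kappa(V,\gamma)$. Then for every $\Phi\in C_c^\infty(\R^p)$,
\[
\E\Big|\,\E\big[\Phi(\varrho\gap s(t))\,\big|\,\mathcal F_t\big]-\E\big[\Phi(\varrho\gap\mu(t+\kappa t^2))\,\big|\,\mathcal F_t\big]\Big| \ \longrightarrow \ 0 .
\]
Moreover, the following hold.
\begin{enumerate}
\item If $t\le N^{-1/2-\delta}$, then $|\gap s(t)-\gap\mu(t)|\le N^{-c}$ with overwhelming probability, for some $c=c(\delta)>0$.
\item If $t\ge N^{-1/2+\delta}$, then $\E[\Phi(\varrho\gap s(t))\,|\,\mathcal F_t]-\langle\Phi\rangle_{\GOE}\to0$ in $L^1$.
\end{enumerate}
\end{theorem}

Multiplying by a function of $\mu(t)$ and using Proposition \ref{prop:LY}(3), we obtain the joint law.

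\begin{corollary}
In the setting of Theorem \ref{thm:main}, for $\Phi_1,\Phi_2\in C_c^\infty(\R^p)$,
\[
\E\big[\Phi_1(\varrho\gap\mu(t))\,\Phi_2(\varrho\gap s(t))\big] \ = \ \E\big[\Phi_1(\varrho\gap\mu(t))\,\Phi_2(\varrho\gap\mu(t+\kappa t^2))\big]+o(1).
\]
If $t\ge N^{-1/2+\delta}$, both sides equal $\langle\Phi_1\rangle_{\GOE}\langle\Phi_2\rangle_{\GOE}+o(1)$.
\end{corollary}

\subsection{Main results: frozen symmetric part}
We deduce Theorem \ref{thm:main} from two statements in which $S$ is deterministic. The law of $(A,Z)$ is invariant under $(A,Z)\mapsto(U^\ast AU,ZU)$ for orthogonal $U$, so we may take $S$ diagonal.

\begin{assumption}\label{ass:frozen}
We have $S=\diag(\mu_1\le\dots\le\mu_N)$ with $\|S\|\lesssim1$. The eigenvalue $E=\mu_i$ satisfies $E\asymp1$, and $\mu_1\ge-E/2$. We let $s$ denote the singular values of $H=\binom{S+A}{\sqrt2Z}$, where $A=A(t)$ and $Z=Z(t)$.
\end{assumption}

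\begin{theorem}\label{thm:short}
Suppose Assumption \ref{ass:frozen} holds. Let $\ph=N^\omega$, where $0<\omega\le10^{-3}$ is fixed. Suppose that $Nt^2\le\ph$ and
\[
\#\{a:\ |\mu_a-E|\le r/N\} \ \le \ \ph r\qquad\text{for all }r\ge1 .
\]
Let $\sigma=\kappa(S,E)\,t^2(1+O(\sqrt t))$, and let $\nu$ be the eigenvalues of $S+\sqrt{\sigma/2}\,W$. Then $s$ and $\nu$ can be coupled so that, with probability at least $1-N^{-1/2}$,
\begin{align}\label{eq:short}
|(s_a-s_i)-(\nu_a-\nu_i)| \ \lesssim \ N^{-1-\omega}\qquad\text{for all $a$ with }|\mu_a-E|\le\ph/N .
\end{align}
If $Nt^2\le\ph^{-16}$, then \eqref{eq:short} holds with overwhelming probability with $\mu$ in place of $\nu$.
\end{theorem}

\begin{theorem}\label{thm:long}
Suppose Assumption \ref{ass:frozen} holds, $N^{-1/2+\delta}\le t\le N^{-\delta}$, and
\begin{align}\label{eq:reg}
\im m_S(y+\ii\eta)\asymp1\qquad\text{for }|y-E|\le t\ \text{ and }\ t^2/\log N\le\eta\le10 .
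\end{align}
Then there is a deterministic $\varrho\asymp1$ such that $\E\,\Phi(\varrho\gap s)-\langle\Phi\rangle_{\GOE}\to0$ for every $\Phi\in C_c^\infty(\R^p)$. Moreover, $\pi\varrho=\im m_S(\zeta)+o(1)$ for some $\zeta$ with $|\zeta-E|\lesssim t^{5/4}$ and $\im\zeta\asymp t^2$.
\end{theorem}

The exponent $1/2$ in Theorem \ref{thm:long} is optimal. Take $\mu_a=a/N$ and $i=\lfloor N/2\rfloor$. Then \eqref{eq:reg} holds for $t\ge N^{-1/2+\delta}$. For $t\le N^{-1/2-\delta}$, Theorem \ref{thm:short} shows that the singular values near $s_i$ are still equally spaced to leading order.

We make no claim about the spectral edges, times of order one, or non-Gaussian noise.

\section{The effective matrix and the spectral cutoff}

In Sections 3--6 we suppose that Assumption \ref{ass:frozen} holds and that $t$ is at most a fixed negative power of $N$. We use three standard concentration facts, stated in Lemma \ref{lem:conc}.

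\subsection{Removal of the negative and zero eigenvalues}
Write a vector of $\R^M\oplus\R^N$ as $\big(\frac{w+w'}{\sqrt2},\,w'',\,\frac{w-w'}{\sqrt2}\big)$, where $w,w'\in\R^N$ and $w''\in\R^{M-N}$. In the orthonormal coordinates $(w,w',w'')$, the linearization of $H$ becomes
\begin{align}\label{eq:X}
X=\begin{pmatrix}S&Y^\ast\\Y&R\end{pmatrix},\qquad Y=\begin{pmatrix}A\\Z\end{pmatrix},\qquad R=\begin{pmatrix}-S&-Z^\ast\\-Z&0\end{pmatrix}.
\end{align}
Let $\K$ be the convex set $\{\|A\|,\|Z\|\le C\sqrt t\}$. For a large constant $C$ it has probability at least $1-e^{-cN}$. On $\K$ we have $x-R\ge E/8$ for $|x-E|\le E/4$. For such $x$ we define the \emph{effective matrix}
\[
K_x \ = \ S+Y^\ast T_xY,\qquad T_x=(x-R)^{-1}.
\]
Let $T$ be the deterministic $M\times M$ matrix $\diag((E+S)^{-1},E^{-1})$. On $\K$,
\begin{align}\label{eq:T}
\|K_x-S\|\lesssim t,\qquad \|T_x-T\|\lesssim\sqrt t+|x-E|,\qquad \Tr T^2=2N\kappa(S,E).
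\end{align}
We also record that, for a deterministic symmetric matrix $Q$,
\begin{align}\label{eq:mean}
\E\,A^\ast QA \ = \ \frac t{2N}(\Tr Q-Q).
\end{align}

\begin{lemma}\label{lem:reduce}
Let $|\mu_a-E|\le E/8$ and $|x-E|\le E/4$. On $\K$,
\[
|s_a-\lambda_a(K_x)| \ \lesssim \ t\,|\lambda_a(K_x)-x| ,
\]
and $s_a$ is an $O(\sqrt t)$-Lipschitz function of $(A,Z)$.
\end{lemma}

\begin{proof}
The block $R-x$ of $X-x$ is negative definite, and its Schur complement is $K_x-x$. Hence $X-x$ and $K_x-x$ have the same numbers of positive and of zero eigenvalues. It follows that $s_a-x$ and $\lambda_a(K_x)-x$ have the same sign. By \eqref{eq:T}, the second function changes sign within $O(t)$ of $\mu_a$. Therefore $s_a=\lambda_a(K_{s_a})$. Both claims follow from this identity, because $K_x$ is $O(t)$-Lipschitz in $x$ and $O(\sqrt t)$-Lipschitz in $(A,Z)$.
\end{proof}

\subsection{Spectral cutoff}
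This subsection is in microscopic units. Let $\ph$ be a fixed positive power of $N$. Let $D=\diag(d_1\le\dots\le d_N)$, with $\|D\|\le N^2$. Define
\[
I_r=\{a:|d_a|\le r\},\qquad \Omega_r=(|D|+r)^{-1/2},\qquad n=\ph^{52},\qquad I=I_n,\qquad I^\circ=I_{\ph^{20}} .
\]
If a symmetric matrix $\Delta$ satisfies $\|\Delta_{I_r}\|\le\alpha\sqrt r$ for all $r\ge1$, then
\begin{align}\label{eq:dyadic}
\|\Omega_r\Delta\Omega_r\| \ \lesssim \ \alpha r^{-1/2}\log N\qquad\text{for all }r\ge1 .
\end{align}
To see this, split the indices into $I_r$ and the $O(\log N)$ nonempty shells $I_{2^jr}\setminus I_{2^{j-1}r}$. For $j\le k$, the $(j,k)$ block of $\Omega_r\Delta\Omega_r$ has norm $O(\alpha(2^jr)^{-1/2})$. Summing over $j$ and $k$ gives \eqref{eq:dyadic}.

\begin{lemma}\label{lem:cutoff}
Let $\Delta,\Delta'$ be symmetric matrices, and put $\Gamma=\Delta_{I,I^c}D_{I^c}^{-1}\Delta_{I^c,I}$. Suppose that
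\begin{itemize}
\item[(a)] $\|\Delta_{I_r}\|\le\ph^2\sqrt r$ for all $r\ge1$;
\item[(b)] $\|\Omega_1\Delta'\Omega_1\|\lesssim\ph^{-7}$;
\item[(c)] $\|(\Gamma-\chi)_{I^\circ}\|\le\ph^{-1}$ for some real number $\chi$.
\end{itemize}
Then for all $a\in I_\ph$ we have $|\lambda_a(D+\Delta+\Delta')|\le\ph^6$ and
\[
\lambda_a(D+\Delta+\Delta') \ = \ \lambda_a\big((D+\Delta)_I\big)-\chi+O(\ph^{-1}).
\]
\end{lemma}

\begin{proof}
Let $0\le\theta\le1$, and let $F$ be either $D+\Delta+\theta\Delta'$ or $(D+\Delta)_I$. By \eqref{eq:dyadic},
\begin{align}\label{eq:form}
\|\Omega_{\ph^6}(\Delta+\theta\Delta')\Omega_{\ph^6}\|\le1/2 .
\end{align}
Thus $F$ lies between the diagonal matrices $D\pm\frac12(|D|+\ph^6)$, restricted to $I$ in the second case. The min--max principle gives $|\lambda_a(F)|\le\ph^6$ for $a\in I_\ph$. Next, pair $Fw$ with $\sgn(D)w$ and use \eqref{eq:form}. This shows that for unit vectors $w$,
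\begin{align}\label{eq:loc}
\|Fw\|\lesssim\ph^6\quad\Longrightarrow\quad\langle w,|D|w\rangle\lesssim\ph^6 .
\end{align}
For almost every $\theta$, the derivative of $\lambda_a(D+\Delta+\theta\Delta')$ equals $\langle w,\Delta'w\rangle$ for a corresponding unit eigenvector $w$. By (b) and \eqref{eq:loc}, this derivative is $O(\ph^{-1})$. We may therefore drop $\Delta'$.

Applying \eqref{eq:dyadic} with $r=n$ gives
\[
\big\|\Delta_{I,I^c}|D_{I^c}|^{-1/2}\big\|\le\ph^3,\qquad \big\||D_{I^c}|^{-1/2}\Delta_{I^c}|D_{I^c}|^{-1/2}\big\|\le\ph^{-23}.
\]
In particular $\|\Gamma\|\le\ph^6$. For $|x|\le\ph^7$, these bounds show that $(D+\Delta-x)_{I^c}$ is invertible and has the same inertia as $D_{I^c}$. They also show that its Schur complement in $D+\Delta-x$ is $(D+\Delta)_I-\Gamma-x+O(\ph^{-17})$. Counting negative eigenvalues, we obtain
\[
\lambda_a(D+\Delta) \ = \ \lambda_a\big((D+\Delta)_I-\Gamma\big)+O(\ph^{-17}).
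\]

It remains to replace $\Gamma$ by $\chi$. By (c), we have $\|\Gamma-\chi\|\lesssim\ph^6$. Let $w$ be a unit eigenvector for $\lambda_a((D+\Delta)_I-\theta(\Gamma-\chi))$. Then \eqref{eq:loc} applies, so the part of $w$ outside $I^\circ$ has norm $O(\ph^{-7})$. Hence $\langle w,(\Gamma-\chi)w\rangle=O(\ph^{-1})$. Integrating in $\theta$ completes the proof.
\end{proof}

\begin{remark}\label{rem:check}
In our applications, $|I_r|\lesssim\ph r$ for all $r\ge1$. Then
\begin{align}\label{eq:sums}
|I^\circ|\lesssim\ph^{21},\qquad|I|\lesssim\ph^{53},\qquad\sum_{k\notin I}|d_k|^{-1}\le\ph^2,\qquad\sum_{k\notin I}d_k^{-2}\lesssim\ph^{-51}.
\end{align}
We say that a random matrix $\Delta$ has \emph{size} $\e$ if, for each deterministic $J$, we have $\|\Delta_J\|\lesssim\e(\sqrt{|J|}+\log N)$ with overwhelming probability. There are at most $N+1$ distinct sets $I_r$. Thus size $\sqrt\ph$ implies (a), and size $\ph^{-8}$ implies (b) by \eqref{eq:dyadic}. For (c), it is enough that $\Gamma_{ab}=\chi\delta_{ab}+O(\ph^{-23})$ for $a,b\in I^\circ$.

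For example, let $\Delta=\sqrt{Nv}\,W$ with $v\lesssim\ph$. This matrix has size $\sqrt\ph$. Lemma \ref{lem:conc}(2) and \eqref{eq:sums} give (c), with $\chi=v\sum_{k\notin I}d_k^{-1}$. So Lemma \ref{lem:cutoff} applies to $D+\sqrt{Nv}\,W$ with overwhelming probability.
\end{remark}

\section{Short times: proof of Theorem \ref{thm:short}}

The hypotheses give $t\le\ph^{-499}$. Put $\beta=\frac t{2N}\Tr T$ and $x=E+\beta$. Let $F=Y^\ast(T_x-T)Y$, and let $\overline F$ be its truncated mean from Lemma \ref{lem:conc}(1). Then
\begin{gather*}
N(K_x-x-\overline F_{ii}) \ = \ D+\Delta+\Delta',\\
D=N(S-E),\qquad\Delta=N(Y^\ast TY-\beta),\qquad\Delta'=N(F-\overline F_{ii}).
\end{gather*}

\subsection{Verification of the cutoff hypotheses}
On $\K$, the matrix $Y^\ast TY$ is $O(\sqrt t)$-Lipschitz in $(A,Z)$. By \eqref{eq:mean}, $\|\E\Delta\|\lesssim t$. Lemma \ref{lem:conc}(1) now shows that $\Delta$ has size $\sqrt{Nt^2}\le\sqrt\ph$. This gives (a).

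On $\K$, the matrix $F$ has norm $O(t^{3/2})$ and is $O(t)$-Lipschitz. Hence $N(F-\overline F)$ has size $\sqrt{Nt^3}\le\ph^{-8}$. If $U$ is a diagonal matrix of signs, the map $(A,Z)\mapsto(UAU,ZU)$ preserves the law and the set $\K$, and it sends $F$ to $UFU$. Thus $\overline F$ is diagonal.

By permutation symmetry, $\overline F_{aa}$ equals the value of $\overline F_{ii}$ obtained after exchanging the entries $\mu_a$ and $\mu_i$ of $S$, with $x$ and $E$ held fixed. This exchange changes $T_x$ and $T$ by $O(|\mu_a-E|)$. Therefore $N|\overline F_{aa}-\overline F_{ii}|\lesssim t|d_a|$, and (b) follows.

For (c), let $\widehat Y$ be $Y$ with the rows of $A$ indexed by $I$ deleted. Let $\widehat T$ be the corresponding submatrix of $T$, and set
\[
\widehat\Delta \ = \ N\Big(\widehat Y^\ast\widehat T\widehat Y-\frac t{2N}\Tr\widehat T\Big).
\]
With overwhelming probability, all entries of $Y$ are $O(\sqrt{t/N}\log N)$ and all entries of $\Delta$ are at most $\ph$ in absolute value. Then
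\begin{align}\label{eq:rows}
\max_{a,b}|\Delta_{ab}-\widehat\Delta_{ab}| \ \lesssim \ t\ph^{54}.
\end{align}
By \eqref{eq:sums}, replacing $\Delta$ by $\widehat\Delta$ changes the entries of $\Gamma$ by $O(t\ph^{57})$.

The columns $(\widehat y_a)_{a\in I}$ of $\widehat Y$ have i.i.d.\ Gaussian entries. They are independent of the matrix $\widehat Y'$ formed by the other columns. After the replacement, $\Gamma_{ab}$ becomes $N^2\,\widehat y_a^{\,\ast}Q\widehat y_b$, where
\[
Q=\widehat T\widehat Y'D_{I^c}^{-1}(\widehat Y')^\ast\widehat T,\qquad\|Q\|_{\HS}\lesssim t\ph^{-51/2}.
\]
Lemma \ref{lem:conc}(2) gives $\Gamma_{ab}=\chi\delta_{ab}+O(\ph^{-24})$, with $\chi=\frac12Nt\Tr Q$. This proves (c).

Let $a\in I_\ph$. Lemma \ref{lem:cutoff} gives $\lambda_a(K_x)-x=O(t^{3/2}+\ph^6/N)$. By Lemma \ref{lem:reduce},
\[
N|s_a-\lambda_a(K_x)| \ \lesssim \ Nt^{5/2}+t\ph^6 \ \le \ \ph^{-1}.
\]
Combining this with Lemma \ref{lem:cutoff} and \eqref{eq:rows}, we obtain, with overwhelming probability,
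\begin{align}\label{eq:window}
N(s_a-s_i) \ = \ \lambda_a(D_I+\widehat\Delta_I)-\lambda_i(D_I+\widehat\Delta_I)+O(\ph^{-1}).
\end{align}
If $Nt^2\le\ph^{-16}$, then $\Delta$ itself has size $\ph^{-8}$. In that case we apply Lemma \ref{lem:cutoff} to the pair $(0,\Delta+\Delta')$ instead. This gives $N(s_a-s_i)=d_a+O(\ph^{-1})$, which is the last assertion of the theorem.

\subsection{The coupled Gaussian matrix}
On an enlarged probability space, write $(\widehat y_a)_{a\in I}=\sqrt{t/(2N)}\,\Xi(1)$, where $\Xi(\theta)$ is a standard $(M-|I|)\times|I|$ matrix Brownian motion. Let $\widehat T\Xi=UP$ be the polar decomposition, so that $P^2=\Xi^\ast\widehat T^2\Xi$. By L\'evy's characterization, $\mathcal B=\int U^\ast\dd\Xi$ is a standard $|I|\times|I|$ matrix Brownian motion. It\^o's formula gives
\[
\widehat\Delta_I \ = \ \frac t2\int_0^1\big(P\,\dd\mathcal B+\dd\mathcal B^\ast P\big).
\]
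Let $\overline P=(\theta\Tr\widehat T^2)^{1/2}$, which is a scalar. Then
\[
\E\|P-\overline P\|_{\HS}^2 \ \le \ \frac{\E\|P^2-\overline P^2\|_{\HS}^2}{\overline P^2} \ = \ |I|(|I|+1)\,\theta\,\frac{\Tr\widehat T^4}{\Tr\widehat T^2} \ \lesssim \ |I|^2 .
\]
Replacing $P$ by $\overline P$ in the integral therefore produces an error $\mathcal E$ with $\E\|\mathcal E\|_{\HS}^2\lesssim t^2|I|^3$. We have $\|\mathcal E\|\le\ph^{-1}$ outside an event of probability $O(t^2\ph^{161})=O(N^{-4/5})$.

The remaining integral has the law of $\sqrt{Nv}\,W_I$, where by \eqref{eq:T}
\[
v \ = \ \frac{t^2}4\Tr\widehat T^2 \ = \ \frac{N\sigma}2\Big(1+O\Big(\sqrt t+\frac{|I|}N\Big)\Big).
\]
Replacing $v$ by $N\sigma/2$ changes this matrix by $O(\ph^{-1})$ in norm, with overwhelming probability. We complete $W_I$ to a GOE matrix $W$ with independent entries. Remark \ref{rem:check} and Lemma \ref{lem:cutoff}, applied to $N(S-E+\sqrt{\sigma/2}\,W)$, show that the right side of \eqref{eq:window} equals $N(\nu_a-\nu_i)+O(\ph^{-1})$. This proves Theorem \ref{thm:short}. \qed

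\section{Local law for the effective matrix}

In this section and the next we assume the hypotheses of Theorem \ref{thm:long}. Put
\[
\ph=N^{\delta/1000},\qquad t_1=\frac\ph{Nt},\qquad\eta_\ast=\frac{\ph^{1/4}}N .
\]
Thus $t\le\ph^{-1000}$, $Nt^2\ge\ph^{2000}$ and $t_1=o(t)$. Write $A=A_0+A_1$, where $A_0=A(t-t_1)$ and $A_1$ is the final increment. \emph{From now on, $Y$, $\K$ and $K_x$ are defined with $A_0$ in place of $A$.} The matrix $T_x$ does not depend on $A$.

\subsection{Main results}
Let $\Upsilon$ be the $M\times M$ diagonal matrix whose first $N$ entries are $(t-t_1)/(2N)$ and whose other entries are $t/(2N)$. Define
\[
\beta=\Tr\Upsilon T\asymp t,\qquad\tau=N\Tr(\Upsilon T)^2\asymp t^2,\qquad q=\frac{t-t_1}{2N}\Tr(E+S)^{-2}\asymp t .
\]
Let $\Theta$ be the top $N\times N$ block of $T_xY$. We call a unit vector $w$ \emph{localized} if $\|(S-E)w\|\le2t^{3/4}$. By \eqref{eq:T}, a unit eigenvector of $K_x$ is localized if its eigenvalue lies within $t^{3/4}$ of $E$.

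\begin{lemma}\label{lem:scalar}
With overwhelming probability, for all $|x-E|\le t^{3/4}$ and all localized $w,w'$,
\begin{align}
\langle w,Y^\ast T_xYw'\rangle&=\beta\langle w,w'\rangle+O(t^{5/4}),\label{eq:s1}\\
N\langle w,Y^\ast T_x\Upsilon T_xYw'\rangle&=\tau\langle w,w'\rangle+O(t^{9/4}),\label{eq:s2}\\
\langle\Theta w,\Theta w'\rangle&=q\langle w,w'\rangle+O(t^{5/4}),\qquad\langle w,\Theta w'\rangle=O(t^{3/4}).\label{eq:s3}
\end{align}
On the same event, $\lambda_i(K_x)=E+\beta+O(t^{5/4})$.
\end{lemma}

\begin{proof}
Let $J=\{j:|\mu_j-E|\le\sqrt t\}$. By \eqref{eq:reg}, $|J|\lesssim N\sqrt t$. The part of a localized vector outside $J$ has norm at most $2t^{1/4}$, and $\|T_x-T\|\lesssim\sqrt t$. Up to the stated errors, we may therefore restrict $w,w'$ to $J$ and replace $T_x$ by $T$.

For a deterministic diagonal matrix $Q$, Lemma \ref{lem:conc}(1) and \eqref{eq:mean} give
\[
\|(Y^\ast QY-\Tr\Upsilon Q)_J\|\lesssim\|Q\|\,t^{5/4},\qquad\|((E+S)^{-1}A_0)_J\|\lesssim t^{3/4}.
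\]
Taking $Q=T$, $Q=T\Upsilon T$ and $Q=\diag((E+S)^{-2},0)$ proves \eqref{eq:s1}--\eqref{eq:s3}. Finally, the eigenvectors for $\lambda_i(S+\theta Y^\ast T_xY)$ are localized for $0\le\theta\le1$. Differentiating in $\theta$ and using \eqref{eq:s1} gives the last claim.
\end{proof}

Define the spectral domain
\[
\mathbf D \ = \ \{y+\ii\eta:\ |y-E-\beta|\le t/2,\ \ \eta_\ast\le\eta\le t\}.
\]

\begin{prop}\label{prop:law}
With overwhelming probability, the following holds for all $|x-E|\le t^{3/4}$. There is a real number $\beta'=\beta+O(t^{3/2})$ such that, with $m=m_{K_x}$ and $\zeta(z)=z-\beta'+\tau m(z)$,
\begin{align}\label{eq:law}
\im m(z)\asymp1,\qquad m(z)=m_S(\zeta(z))+o(1)\qquad(z\in\mathbf D).
\end{align}
The bound $\im m(z)\lesssim1$ extends to all points above $\mathbf D$. Moreover,
\begin{align}\label{eq:flat}
|m(z)-m(z')| \ \lesssim \ \frac{|z-z'|}{t^2}+o(1)\qquad(z,z'\in\mathbf D,\ \ \im z,\im z'\le t^2).
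\end{align}
All error bounds are deterministic and uniform.
\end{prop}

\subsection{Derivation of the self-consistent equation}
We write $O_\ast(\cdot)$ for a bound that holds up to a fixed power of $\log N$. We work on $\K$ and on the event of Lemma \ref{lem:scalar}. We also impose the estimates of Lemma \ref{lem:conc}(2) for the quadratic forms below. These hold simultaneously for all $j$, $x$ and $z$, by a union bound over a polynomially fine grid and Lipschitz continuity. The rest of the argument is deterministic.

Fix $z=y+\ii\eta\in\mathbf D$, and suppose for now that
\begin{align}\label{eq:apriori}
\im m(z)\gtrsim1,\qquad\im m(y+\ii\eta')\lesssim1\quad\text{for all }\eta'\ge\eta .
\end{align}
Let $\G=(K_x-z)^{-1}$. By \eqref{eq:apriori}, $\|\G\|_1=O_\ast(N)$ and $\|\G\|_{\HS}\lesssim\sqrt{N/\eta}$. Block inversion gives
\begin{align}\label{eq:inverse}
\mathcal X:=\begin{pmatrix}S-z&Y^\ast\\Y&R-x\end{pmatrix},\qquad
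\mathcal X^{-1}=\begin{pmatrix}\G&\G Y^\ast T_x\\T_xY\G&\G_\perp\end{pmatrix},\qquad\G_\perp=-T_x+T_xY\G Y^\ast T_x .
\end{align}
For $1\le j\le N$, delete the two coordinates $w_j$ and $w_j'$, and mark the resulting objects with a superscript $(j)$. The matrix $\mathcal X^{(j)}$ has the same form as $\mathcal X$. Its inverse differs from the corresponding submatrix of $\mathcal X^{-1}$ by a matrix of rank at most two. The two diagonal blocks of this difference have norms $O(1/\eta)$ and $O(1+t/\eta)$. Consequently,
\begin{align}\label{eq:minor}
\|\G^{(j)}\|_1=O_\ast(N),\qquad\|\G_\perp^{(j)}\|_{\HS}\lesssim\sqrt N+t\sqrt{N/\eta},\qquad|\Tr\Upsilon^{(j)}\G^{(j)}_\perp-\Tr\Upsilon\G_\perp|\lesssim\frac tN+\frac{t^2}{N\eta}.
\end{align}

Let $\mathbf a$ be the $j$th column of $A_0$ without its diagonal entry, and let $\mathbf b$ be the $j$th column of $Z$. These vectors are independent of $\mathcal X^{(j)}$. By \eqref{eq:X}, the two deleted columns have the following entries in the remaining coordinates:
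\[
\xi_+=(0,\mathbf a,\mathbf b),\qquad\xi_-=(-\mathbf a,0,-\mathbf b).
\]
Put $\Sigma_{\pm\pm}=\xi_\pm^\ast(\mathcal X^{(j)})^{-1}\xi_\pm$, where the two signs are chosen independently. The Schur complement formula gives
\begin{align}\label{eq:schur}
\frac1{\G_{jj}} \ = \ \mu_j-z-\Sigma_{++}+\frac{\Sigma_{+-}^2}{\mu_j+x+\Sigma_{--}} .
\end{align}
By \eqref{eq:minor} and Lemma \ref{lem:conc}(2),
\[
\Sigma_{++} \ = \ \Tr\Upsilon\G_\perp+O_\ast\Big(\frac t{\sqrt N}+\frac{t^2}{\sqrt{N\eta}}\Big) \ = \ \Tr\Upsilon\G_\perp+O_\ast(t^2\ph^{-1/8}).
\]

For the other two terms, we use that a quadratic form in $(\mathbf a,\mathbf b)$ with an independent matrix $Q$ is $O_\ast(t\|Q\|_1/N)$. The matrix $(\mathcal X^{(j)})^{-1}$ has trace norm $O_\ast(N)$, so $\Sigma_{--}=O_\ast(t)$. By \eqref{eq:inverse}, its last $M-1$ rows differ from $(0,-T^{(j)})$ by a matrix of trace norm $O_\ast(N\sqrt t)$. Hence
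\[
\Sigma_{+-}=\frac{\|\mathbf b\|^2}E+O_\ast(t^{3/2})=h+O_\ast(t^{3/2}),\qquad h:=\frac{t(M-N)}{2NE}.
\]
The last term of \eqref{eq:schur} is therefore $h^2/(2E)+O_\ast(t^{5/2}+t^2|\mu_j-E|)$.

It remains to compute $\Tr\Upsilon\G_\perp$. Let $(\lambda_a,w_a)$ be the eigenpairs of $K_x$, and put $\tau_a=N\langle w_a,Y^\ast T_x\Upsilon T_xYw_a\rangle=O(t^2)$. Then
\[
\Tr\Upsilon\G_\perp \ = \ -\Tr\Upsilon T_x+\tau m(z)+\frac1N\sum_a\frac{\tau_a-\tau}{\lambda_a-z}.
\]
By \eqref{eq:s2}, the terms with $|\lambda_a-E|\le t^{3/4}$ contribute $O_\ast(t^{9/4})$. By \eqref{eq:reg} and \eqref{eq:T}, there are $O(Nr)$ eigenvalues within distance $r$ of $E$, for every $r\ge t$. Replacing $z$ by $E$ in the remaining terms therefore costs $O(t^{9/4})$. After this replacement they contribute a real number $f=O_\ast(t^2)$, which does not depend on $z$.

We set $\beta'=\Tr\Upsilon T_x+h^2/(2E)-f$, so that $\beta'=\beta+O(t^{3/2})$. Then \eqref{eq:schur} becomes
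\begin{align}\label{eq:Gjj}
\frac1{\G_{jj}} \ = \ \mu_j-\zeta+O_\ast\big(t^2\ph^{-1/8}+t^2|\mu_j-E|\big),\qquad\zeta=\zeta(z).
\end{align}
By \eqref{eq:apriori}, we have $|\re\zeta-E|\le t$ and $t^2\lesssim\im\zeta\le2t$. The error in \eqref{eq:Gjj} is thus $O_\ast(\ph^{-1/8})|\mu_j-\zeta|$. Also, \eqref{eq:reg} gives $N^{-1}\sum_j|\mu_j-\zeta|^{-1}\lesssim\log N$. Inverting \eqref{eq:Gjj} and averaging over $j$, we conclude that \eqref{eq:apriori} implies
\begin{align}\label{eq:sce}
m(z) \ = \ m_S(\zeta(z))+O_\ast(\ph^{-1/8}).
\end{align}

\subsection{Analysis of the self-consistent equation}
For $\eta\ge t$ and $|y-E|\lesssim t$, the bound $\|K_x-S\|\lesssim t$ gives $\im m(y+\ii\eta)\asymp\im m_S(E+\ii\eta)$. This proves the claim about points above $\mathbf D$, and it shows that \eqref{eq:apriori} holds at $\eta=t$.

When $\eta$ decreases by a factor of at most two, $\im m$ changes by a factor of at most two. So \eqref{eq:apriori} persists, with slightly worse constants. Then \eqref{eq:sce} and \eqref{eq:reg} give $c/2\le\im m\le2C$, where $c$ and $C$ are the constants in \eqref{eq:reg}. The constants therefore do not deteriorate, and induction over dyadic values of $\eta$ proves \eqref{eq:law}.

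For \eqref{eq:flat}, write $\zeta=\zeta(z)$, $\zeta'=\zeta(z')$, $r_j=(\mu_j-\zeta)^{-1}$ and $r_j'=(\mu_j-\zeta')^{-1}$. Let $[\,\cdot\,]$ denote the average over $j$. Subtracting the two instances of \eqref{eq:law} gives
\begin{align}\label{eq:stab}
(\zeta-\zeta')\big(1-\tau[rr']\big) \ = \ z-z'+o(t^2).
\end{align}
Since $\im\zeta\ge\tau\im m(z)$, we have
\[
\tau[|r|^2] \ = \ \frac{\tau\im m_S(\zeta)}{\im\zeta} \ \le \ 1+o(1),
\]
and the same bound holds for $r'$. Furthermore,
\[
2\re(r_jr_j') \ = \ |r_j|^2+|r_j'|^2-|r_j-\overline{r_j'}|^2 \ \le \ |r_j|^2+|r_j'|^2-(\im r_j)^2 .
\]

We claim that $\tau[(\im r)^2]\gtrsim1$. Here $\im\zeta\asymp t^2$. By the upper bound in \eqref{eq:reg}, the indices with $|\mu_j-\re\zeta|\ge L\im\zeta$ contribute $O(1/L)$ to $\im m_S(\zeta)$. For a large constant $L$, the lower bound in \eqref{eq:reg} then forces at least $cNt^2$ indices to satisfy $|\mu_j-\re\zeta|\le L\im\zeta$. Each of them has $\im r_j\gtrsim t^{-2}$, which proves the claim.

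It follows that $\re(1-\tau[rr'])\gtrsim1$. Now \eqref{eq:stab} gives $|\zeta-\zeta'|\lesssim|z-z'|+o(t^2)$, and \eqref{eq:flat} follows from the definition of $\zeta$. This proves Proposition \ref{prop:law}. \qed

\section{Gap universality: proof of Theorem \ref{thm:long}}

\subsection{The spectrum before the final increment}
We work on the events of Lemma \ref{lem:scalar} and Proposition \ref{prop:law}, which depend only on $(A_0,Z)$. Let $T_x'$ be the top left $N\times N$ block of $T_x$. By the contraction principle, there is a unique $x$ with $|x-E|\le t^{3/4}$ and
\[
x \ = \ \lambda_i(K_x)+\frac{t_1}{2N}\Tr T_x' .
\]
We fix this $x$, and define
\[
d_a=N\big(\lambda_a(K_x)-\lambda_i(K_x)\big),\qquad z_0=\lambda_i(K_x)+\ii\eta_\ast,\qquad\widehat\varrho=\pi^{-1}\im m(z_0)\asymp1 .
\]
Lemma \ref{lem:scalar} and Proposition \ref{prop:law} give $|\zeta(z_0)-E|\lesssim t^{5/4}$, $\im\zeta(z_0)\asymp t^2$ and $\pi\widehat\varrho=\im m_S(\zeta(z_0))+o(1)$.

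The upper bound on $\im m$ gives $|I_r|\lesssim\ph r$ for all $r\ge1$. We also have, for every interval $\mathcal I\subset[-(Nt^2)^{4/5},(Nt^2)^{4/5}]$,
\begin{align}\label{eq:count}
\#\{a:d_a\in\mathcal I\} \ = \ (1+o(1))\,\widehat\varrho\,|\mathcal I|+O(\ph^{1/3}).
\end{align}
To prove this, integrate $N\pi^{-1}\im m$ over $z_0+\mathcal I/N$. By \eqref{eq:flat}, the integral is $(1+o(1))\widehat\varrho|\mathcal I|$. It also equals the count in \eqref{eq:count}, smoothed by a Poisson kernel of width $\ph^{1/4}$. By the upper bound on $\im m$, the smoothing changes the count by $O(\ph^{1/4}\log N)$. In particular, \eqref{eq:count} shows that $i,\dots,i+p\in I_\ph$.

Next we show that $\widehat\varrho$ is asymptotically deterministic. Let $s^0$ be the singular values of $\binom{S+A_0}{\sqrt2Z}$, and let $\ell=\lceil(Nt^2)^{3/4}\rceil$. By \eqref{eq:count} and Lemma \ref{lem:reduce},
\[
N(s^0_{i+\ell}-s^0_i) \ = \ d_{i+\ell}+O(t\ell+Ntt_1) \ = \ (1+o(1))\,\ell/\widehat\varrho .
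\]
On $\K$, the left side is an $O(N\sqrt t)$-Lipschitz function of $(A_0,Z)$. By Lemma \ref{lem:conc}(1), it lies within $O(\sqrt{Nt^2}\log N)=o(\ell)$ of a deterministic number with overwhelming probability. Hence $\widehat\varrho=\varrho+o(1)$ with overwhelming probability, for a deterministic $\varrho\asymp1$. Taking $\zeta=\zeta(z_0)$ for any one outcome in this event proves the last assertion of the theorem.

\subsection{The final increment}
We now condition on $(A_0,Z)$. The effective matrix of $H$ is exactly
\[
\widetilde K_x \ = \ K_x+\Theta^\ast A_1+A_1^\ast\Theta+A_1^\ast T_x'A_1 .
\]
We write all matrices in an eigenbasis of $K_x$. This does not change the law of $A_1$. By the choice of $x$, we have $N(\widetilde K_x-x)=D+\Delta+\Delta'$, where
\[
D=\diag(d_a),\qquad\Delta=N(\Theta^\ast A_1+A_1^\ast\Theta),\qquad\Delta'=N\Big(A_1^\ast T_x'A_1-\frac{t_1}{2N}\Tr T_x'\Big).
\]
Recall that $\|\Theta\|\lesssim\sqrt t$. By Lemma \ref{lem:conc}(1) and \eqref{eq:mean}, the matrix $\Delta$ has size $\sqrt{Ntt_1}=\sqrt\ph$, and $\Delta'$ has size $\sqrt N\,t_1\le\ph^{-8}$. This gives hypotheses (a) and (b) of Lemma \ref{lem:cutoff}.

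The matrix $\Delta$ is centered and Gaussian. Put $Q=\Theta^\ast\Theta$. Using $\E(A_1)_{ab}(A_1)_{cd}=\frac{t_1}{2N}(\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc})$, we compute
\begin{align}\label{eq:cov}
\E\Delta_{ab}\Delta_{cd}=\frac\ph{2t}\Big(&Q_{ac}\delta_{bd}+Q_{ad}\delta_{bc}+Q_{bc}\delta_{ad}+Q_{bd}\delta_{ac}\\
&-\Theta_{da}\Theta_{bc}-\Theta_{ca}\Theta_{bd}-\Theta_{db}\Theta_{ac}-\Theta_{cb}\Theta_{ad}\Big).\nonumber
\end{align}
The eigenvectors with indices in $I$ are localized. So \eqref{eq:s3} gives
\begin{align}\label{eq:QTheta}
Q_{ab}=q\delta_{ab}+O(t^{5/4}),\qquad\Theta_{ab}=O(t^{3/4})\qquad(a,b\in I).
\end{align}
For $a,b\in I$ and $k\notin I$, it follows that
\[
\E\Delta_{ak}\Delta_{bk} \ = \ \frac\ph{2t}\Big((q+Q_{kk})\delta_{ab}-\Theta_{ka}\Theta_{kb}-\Theta_{ak}\Theta_{bk}+O(t^{5/4})\Big).
\]
We divide by $d_k$ and sum over $k\notin I$. Since $|d_k|>n$ and $\sum_k(|\Theta_{ka}\Theta_{kb}|+|\Theta_{ak}\Theta_{bk}|)\lesssim t$, we obtain
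\[
\E\Gamma_{ab}=\chi\delta_{ab}+O(\ph^{-51}+\ph^3t^{1/4}),\qquad\chi=\frac\ph{2t}\sum_{k\notin I}\frac{q+Q_{kk}}{d_k}.
\]
The entries of $\Delta$ form a Gaussian vector whose covariance has norm $O(\ph)$, because $\|\Delta\|_{\HS}\le2N\|\Theta\|\|A_1\|_{\HS}$. By Lemma \ref{lem:conc}(2) and \eqref{eq:sums}, we have $\Gamma_{ab}-\E\Gamma_{ab}=O(\ph^{-24})$ with overwhelming probability. This proves (c).

Lemma \ref{lem:cutoff} now gives $|\lambda_a(\widetilde K_x)-x|\le\ph^6/N$ for $a\in I_\ph$. Together with Lemma \ref{lem:reduce}, it yields
\begin{align}\label{eq:window2}
N(s_a-s_i) \ = \ \lambda_a(D_I+\Delta_I)-\lambda_i(D_I+\Delta_I)+O(\ph^{-1})\qquad(a\in I_\ph).
\end{align}

Set $v=\ph q/t\asymp\ph$. By \eqref{eq:cov} and \eqref{eq:QTheta}, the covariances of the entries of $\Delta_I$ and of $\sqrt{Nv}\,W_I$ differ by $O(\ph t^{1/4})$. Each matrix has $O(\ph^{106})$ entries. By Lemma \ref{lem:conc}(3), we can couple them so that
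\[
\E\|\Delta_I-\sqrt{Nv}\,W_I\|_{\HS}^2 \ \lesssim \ \ph^{214}t^{1/2} \ \le \ \ph^{-286}.
\]
Thus, with probability $1-o(1)$, we may replace $\Delta_I$ by $\sqrt{Nv}\,W_I$ in \eqref{eq:window2}.

\subsection{Comparison with the Wigner flow}
Let $D^\sharp$ be the $N\times N$ diagonal matrix whose entries are $(d_a)_{a\in I}$ together with the points $\pm(n+j/\widehat\varrho)$ for $j=1,2,\dots$. We choose the number of added points on each side so that $d_i=0$ receives the label $i^\sharp=\lfloor N/2\rfloor$. Put $V^\sharp=D^\sharp/N$ and $u=v/N$.

The matrices $D^\sharp$ and $D$ have the same entries in $[-n,n]$. Apply Remark \ref{rem:check} and Lemma \ref{lem:cutoff} to $D^\sharp+\sqrt{Nv}\,W$, and compare with \eqref{eq:window2}. With probability $1-o(1)$, the vector $\gap s$ at the index $i$ is within $O(\ph^{-1})$ of $\gap\lambda(V^\sharp+\sqrt u\,W)$ at the index $i^\sharp$.

By construction, \eqref{eq:count} holds for $D^\sharp$ on all intervals contained in $[-cN,cN]$. It follows that $V^\sharp$ is $(\ph^{1/2}/N,N^{-1/10})$-regular at $0$. It also follows that $\im m_{V^\sharp}(\zeta)=\pi\widehat\varrho+o(1)$ whenever $|\zeta|\le N^{-1/10}$ and $\im\zeta\ge\ph^{1/2}/N$.

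Since $u\asymp\ph/N$, Proposition \ref{prop:LY} applies to $V^\sharp$, with a smaller value of $\delta$. By \eqref{eq:weyl}, the classical location $\gamma^\sharp$ with label $i^\sharp$ is $O(\sqrt u)$. By Proposition \ref{prop:LY}(1), the free convolution of $V^\sharp$ satisfies
\[
\pi\varrho_u(\gamma^\sharp) \ = \ \im m_{V^\sharp}\big(\gamma^\sharp+um_u(\gamma^\sharp)\big) \ = \ \pi\widehat\varrho+o(1) \ = \ \pi\varrho+o(1).
\]
Rescaling the argument of $\Phi\in C_c^\infty$ by a factor $1+o(1)$ changes $\Phi$ by $o(1)$ uniformly. Proposition \ref{prop:LY}(3) therefore gives
\[
\E[\Phi(\varrho\gap s)\,|\,A_0,Z] \ = \ \langle\Phi\rangle_{\GOE}+o(1).
\]
This is uniform over the outcomes that we conditioned on, since the proposition applies to every sequence of such outcomes. Taking expectations proves Theorem \ref{thm:long}. \qed

\section{Return to the flow: proof of Theorem \ref{thm:main}}

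We condition on $\mathcal F_t$ and diagonalize $S=S(t)$. Put $E=\mu_i(t)$, and let $\e>0$ be sufficiently small. By Proposition \ref{prop:LY} and Weyl's inequality, the following hold with overwhelming probability.
\begin{itemize}
\item We have $\max_j|\mu_j-V_j|\lesssim\sqrt t$ and $|E-\gamma|\le N^{-1+\e}$. In particular, Assumption \ref{ass:frozen} holds, and $\kappa=\kappa(S,E)(1+O(\sqrt t))$.
\item The matrix $S$ is $(N^{-1+2\e},G/4)$-regular at $E$, and $\mu_{i+p}-E\lesssim N^{-1+\e}$.
\end{itemize}
Given $\mathcal F_t$, the sequence $\mu(t+\kappa t^2)$ has the law of the spectrum of $S+\sqrt u\,W$, where $u=\kappa t^2/2$.

Suppose first that $Nt^2\le N^{1/1000}$. Theorem \ref{thm:short} applies with $\omega=10^{-3}$ and $\sigma=\kappa t^2$, and it proves the main assertion. If $t\le N^{-1/2-\delta}$, its last statement with $\omega=\min(\delta/8,10^{-3})$ proves (1).

Now suppose that $t\ge N^{-1/2+\delta'}$, where $\delta'=\min(\delta,10^{-4})$. This covers all the remaining times. We claim that, with overwhelming probability,
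\begin{align}\label{eq:density}
\im m_S(\zeta)=\pi\varrho+o(1)\qquad\text{whenever }|\zeta-E|\lesssim t^{5/4}\text{ and }\im\zeta\gtrsim t^2 .
\end{align}
By Proposition \ref{prop:LY}(2), we may replace $m_S$ by the transform $m_{t/2}$ of the free convolution of $V$. The function $\im m_{t/2}$ is the Poisson integral of $\pi\varrho_{t/2}$. The bound $|\varrho_{t/2}'|\lesssim1/t$ shows that $\varrho_{t/2}=\varrho+o(1)$ within distance $t^{9/8}$ of $\gamma$. The upper bound on $\im m_{t/2}$ shows that the rest of the integral is $O(t^{1/8})$. This proves \eqref{eq:density}.

Theorem \ref{thm:long} and \eqref{eq:density} now give, with overwhelming probability,
\[
\E[\Phi(\varrho\gap s(t))\,|\,\mathcal F_t] \ = \ \langle\Phi\rangle_{\GOE}+o(1).
\]
This proves (2).

It remains to prove the same estimate for $S+\sqrt u\,W$. We apply Proposition \ref{prop:LY} with initial data $S$, and write $m_u^S$, $\varrho_u^S$ and $\gamma^S$ for the resulting transform, density and $i$th classical location. By \eqref{eq:weyl}, we have $|\gamma^S-E|\lesssim t=o(G)$, so the index $i$ is admissible.

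With overwhelming probability, $\|\sqrt u\,W\|\lesssim t$. The eigenvectors for $\lambda_i(S+\theta\sqrt u\,W)$, $0\le\theta\le1$, are then localized. Also, $\|W_J\|\lesssim t^{1/4}$ for the set $J$ in the proof of Lemma \ref{lem:scalar}. As in that proof, we obtain $\lambda_i(S+\sqrt u\,W)=E+O(t^{5/4})$. Rigidity gives $\gamma^S=E+O(t^{5/4})$.

By Proposition \ref{prop:LY}(1), the point $\zeta=\gamma^S+um_u^S(\gamma^S)$ lies in the region of \eqref{eq:density}. Hence $\varrho^S_u(\gamma^S)=\pi^{-1}\im m_S(\zeta)=\varrho+o(1)$. Proposition \ref{prop:LY}(3) now gives
\[
\E[\Phi(\varrho\gap\mu(t+\kappa t^2))\,|\,\mathcal F_t] \ = \ \langle\Phi\rangle_{\GOE}+o(1)
\]
with overwhelming probability. Since $\Phi$ is bounded, the exceptional events contribute $o(1)$ in $L^1$. This completes the proof. \qed

\section{Appendix}

\subsection{Concentration estimates and a Gaussian coupling}

\begin{lemma}\label{lem:conc}
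Let $\xi$ be a centered real Gaussian vector whose covariance has norm at most $v$.
\begin{enumerate}
\item Let $\K$ be a closed convex set with $\mathbb P(\xi\notin\K)\le e^{-cN}$, and let $\Pi$ be the nearest-point projection onto $\K$. Let $F:\K\to\R^{N\times N}$ be $L$-Lipschitz for the operator norm, and put $\overline F=\E F(\Pi\xi)$. Then for every deterministic $J$, with overwhelming probability,
\[
\|(F(\xi)-\overline F)_J\| \ \lesssim \ L\sqrt v\,\big(\sqrt{|J|}+\log N\big).
\]
The same statement holds for scalar $F$, with $|J|=1$.
\item For a deterministic complex matrix $Q$, with overwhelming probability,
\[
|\xi^\ast Q\xi-\E\,\xi^\ast Q\xi| \ \le \ v\|Q\|_{\HS}\log^2N .
\]
\item Two centered Gaussian vectors with covariances $C_1$ and $C_2\ge1$ can be coupled so that their mean squared distance is at most $\|C_1-C_2\|_{\HS}^2$.
\end{enumerate}
\end{lemma}

When $F$ is one of the linear or quadratic polynomials used above, $\overline F$ and $\E F(\xi)$ differ by an exponentially small amount, and we have used them interchangeably.

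\begin{proof}
For (1), the map $\Pi$ is $1$-Lipschitz. For unit vectors $w,w'$, Gaussian concentration shows that $\langle w,(F(\Pi\xi)-\overline F)w'\rangle$ exceeds $\theta L\sqrt v$ in absolute value with probability at most $2e^{-\theta^2/2}$. We take a union bound over pairs from a $1/4$-net of the unit sphere of $\R^J$, which can be chosen with at most $9^{|J|}$ points.

Part (2) is the Hanson--Wright inequality \cite{RV}, applied to the real and imaginary parts of $Q$.

For (3), apply $C_1^{1/2}$ and $C_2^{1/2}$ to the same standard Gaussian vector. The mean squared distance is $\|\mathcal E\|_{\HS}^2$, where $\mathcal E=C_1^{1/2}-C_2^{1/2}$. We have $C_1-C_2=C_1^{1/2}\mathcal E+\mathcal EC_2^{1/2}$. The map $\mathcal E\mapsto C_1^{1/2}\mathcal E+\mathcal EC_2^{1/2}$ is self-adjoint for the Hilbert--Schmidt inner product, and all its eigenvalues are at least one. Hence $\|\mathcal E\|_{\HS}\le\|C_1-C_2\|_{\HS}$.
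\end{proof}

\end{document}
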